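# Limits of Scenario Reduction for Distributionally Robust Optimization with Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Aigner, Denzler, Liers, Pokutta and Sharma reduce a distributionally robust problem by clustering its scenarios and adding up the probabilities in each cluster. We study how far their guarantee can be improved for objectives $x^\top Qx$ with $n\times n$ scenarios $I\preceq Q\preceq\kappa I$. Representatives must be positive semidefinite, and guarantees must hold for every compact feasible set.

One representative gives the factor $\kappa$. For a clustering that serves all ambiguity sets, we prove that $2^{n^2/8+O(n)}$ representatives are necessary and sufficient to obtain a smaller factor. If a scenario may split its probability among representatives, the number needed for a factor $t$ is $\operatorname{Sp}(\kappa/t)^{n/2}$ up to polynomial factors in $n$, for fixed $1\le t<\kappa$. Here $\operatorname{Sp}$ is Specht's ratio. Finally, we let the $K$ representatives and the reduced ambiguity set depend arbitrarily on the original ambiguity set. Once $K$ exceeds a fixed polynomial in $n$, the best worst-case factor is then $\Theta(1+\min\{\kappa,n\}/\log K)$.

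## 1 Introduction

The size of a distributionally robust optimization (DRO) problem grows with its number of scenarios. Aigner et al. [1] propose to partition the scenarios, choose one representative per cluster, and project the ambiguity set onto the clusters. Their approximation guarantee holds for all ambiguity sets and all feasible sets.

For vector scenarios they also bound the number of clusters: on the box $[1,\kappa]^m$, $r^m$ clusters give the factor $\kappa^{1/r}$ [1, Theorem 3.3]. For matrix scenarios they optimize the guarantee by a mixed-integer semidefinite program [1, Section 5], without a corresponding bound. They name the use of information about the ambiguity set as a way to obtain better guarantees. This paper establishes limits for the matrix case, both for clustering and for more general reductions.

**Problem setting.** Let $n\ge2$ and let $\mathcal S$ be a compact set of positive definite $n\times n$ matrices. Our main example is
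$$\mathcal S_\kappa=\{Q: I\preceq Q\preceq\kappa I\},\qquad \kappa>1 .$$
An ambiguity set $\mathcal P$ is a nonempty set of probability distributions on $\mathcal S$. It defines the problem
$$\min_{x\in\mathcal X}F(x),\qquad F(x)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{Q\sim\mathbb P}[x^\top Qx]. \tag{DRO}$$
A *reduced problem* consists of representatives $\tilde Q_1,\dots,\tilde Q_K\succeq0$ and a nonempty subset $\tilde{\mathcal P}$ of the probability simplex $\Delta_K$. It reads
$$\min_{x\in\mathcal X}\tilde F(x),\qquad \tilde F(x)=\sup_{\tilde p\in\tilde{\mathcal P}}\sum_{j=1}^K\tilde p_j\,x^\top\tilde Q_jx. \tag{RED}$$
Semidefiniteness keeps the cost in each scenario convex, and all our lower bounds assume it. We say that (RED) has *guarantee* $t\ge1$ if, for every nonempty compact $\mathcal X\subset\mathbb R^n$, every solution $\tilde x$ of (RED) satisfies $F(\tilde x)\le t\min_{\mathcal X}F$.

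**Three kinds of reduction.** We compare the following constructions, each more general than the previous one.

- An *aggregation* assigns each scenario to one representative by a Borel map, and $\tilde{\mathcal P}$ is the image of $\mathcal P$. This is the method of [1].
- A *splitting* is given by a Borel map $w:\mathcal S\to\Delta_K$, and $\tilde{\mathcal P}=\{\mathbb E_{\mathbb P}[w(Q)]:\mathbb P\in\mathcal P\}$.
- An *unrestricted reduction* chooses any reduced problem, with full knowledge of $\mathcal P$.

Let $K_{\rm agg}(\mathcal S,t)$ be the least $K$ for which one aggregation has guarantee $t$ for every $\mathcal P$. Define $K_{\rm spl}(\mathcal S,t)$ in the same way for splittings.

### 1.1 Related Work

Rujeerapaiboon et al. [2] establish limits of scenario reduction for a single distribution in the Wasserstein distance. Goerigk and Khosravi [3] give multiplicative guarantees for robust problems with linear costs. Neither covers matrix scenarios with a multiplicative guarantee. Splitting probabilities so as to preserve means is a classical idea, used for example in dual quantization [4].

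The closest results concern polyhedral approximation of the semidefinite cone. Motzkin and Wasow [5] show that finitely many rank-one matrices generate a cone containing $\mathcal S_\kappa$. Aubrun and Szarek [6, Theorem 8] show that $e^{\Theta(n)}$ vertices are necessary and sufficient to approximate the complex semidefinite matrices of trace one within a constant factor. Song and Parrilo [7] give a lower bound with an explicit exponent in the real case. Our Theorem 4.1 determines the number of generators up to a factor polynomial in $n$ and logarithmic in that number, for every orthogonally invariant scenario set. In particular, it gives the exact exponent for the real polyhedral approximation problem (Remark 2).

Barvinok [8] approximates symmetric convex bodies by polytopes. In our terms, his result gives the guarantee $\varepsilon n$ with roughly $n^{1/\varepsilon}$ scenarios and $\tilde{\mathcal P}=\Delta_K$. With a general $\tilde{\mathcal P}$, we obtain $O(n/\log n)$ from polynomially many scenarios and show that this is optimal when $\kappa\ge n$.

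Our proofs use several known ideas. Lemma 3.3(i) is a relative form of the $\sin2\theta$ theorem of Davis and Kahan [9]; see also Li [10]. Szarek [11] determined covering numbers of Grassmannians up to a constant in the base of the exponential. We need that base exactly, and obtain it from the law of the principal angles [12] and the random covering argument of Rogers [13]. Using Chernoff exponents to decide membership in a random polytope goes back to Dyer, Füredi and McDiarmid [14]. Naszódi [15] constructs approximating polytopes from $\varepsilon$-nets. The lower bound in Section 5 adapts the classical random-sign argument that separates $\ell_1^n$ from subspaces of $\ell_\infty^K$.

### 1.2 Contribution

1. We show that an aggregation of $\mathcal S_\kappa$ first improves on a single representative at $K=2^{n^2/8+O(n)}$. For each fixed $s>1$, we also find the leading exponent needed for the guarantee $\kappa/s$ as $n,\kappa\to\infty$.
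2. We give nearly matching bounds on $K_{\rm spl}(\mathcal S,t)$ for every orthogonally invariant $\mathcal S$. For $\mathcal S_\kappa$ and fixed $1\le t<\kappa$, they equal $\operatorname{Sp}(\kappa/t)^{n/2}$ up to polynomial factors in $n$.
3. We construct one instance on which every reduced problem with $K$ scenarios loses a factor of at least $\min\{\kappa,n\}/(4\log(4nK))$. For $K$ above a fixed polynomial in $n$, unrestricted reductions attain $1+O(\min\{\kappa,n\}/\log K)$ on all instances.

The lower bounds concern the actual loss in objective value. They therefore also apply to the factor $\alpha\beta$ certified in [1]. The upper bounds count scenarios and make no claim about running time.

### 1.3 Outline

Section 2 translates guarantees into matrix inequalities. Sections 3, 4 and 5 treat aggregation, splitting and unrestricted reduction. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

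## 2 Characterization of Approximation Guarantees

The guarantee in [1, Theorem 2.4] follows from a two-sided comparison of the objectives. In our setting, such a comparison is also necessary.

**Lemma 2.1.** *Problem (RED) has guarantee $t$ if and only if $\rho\tilde F\le F\le t\rho\tilde F$ on $\mathbb R^n$ for some $\rho>0$.*

*Proof.* If the inequalities hold, then $F(\tilde x)\le t\rho\tilde F(\tilde x)\le t\rho\tilde F(x)\le tF(x)$ for all $x\in\mathcal X$.

Conversely, assume guarantee $t$. The feasible set $\{0,x\}$ shows that $\tilde F(x)>0$ for $x\ne0$. If $\tilde F(x)=\tilde F(y)=1$, the feasible set $\{x,y\}$ shows that $F(x)\le tF(y)$. Take $\rho=\inf\{F(y):\tilde F(y)=1\}$ and use homogeneity. ∎

We say that $A$ *$t$-approximates* $Q$ if $A\preceq Q\preceq tA$. Let $N(\mathcal S,t)$ be the least number of positive semidefinite matrices whose conic hull contains a $t$-approximation of every $Q\in\mathcal S$.

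**Lemma 2.2.**

*(i) If an aggregation has guarantee $t$ for all $\mathcal P$, then every $Q\in\mathcal S$ is $t$-approximated by a positive multiple of its representative. Conversely, if each $Q\in\mathcal S$ is $t$-approximated by one of $K$ given matrices, then $K_{\rm agg}(\mathcal S,t)\le K$.*

*(ii) We have $N(\mathcal S,t)\le K_{\rm spl}(\mathcal S,t)\le N(\mathcal S,t)+1$.*

*Proof.* For a splitting, put $A(Q)=\sum_jw_j(Q)\tilde Q_j$. Aggregations are the case where $w$ takes values in the vertices of $\Delta_K$. Lemma 2.1, applied to $\mathcal P=\{\delta_Q\}$, shows that a positive multiple of $A(Q)$ must $t$-approximate $Q$. This proves both necessity statements.

If $A(Q)$ itself $t$-approximates $Q$ for all $Q$, then integration gives $\tilde F\le F\le t\tilde F$ for every $\mathcal P$. For (i), assign $Q$ to the first matrix that $t$-approximates it.

For (ii), scale the generators to have trace $\max_{\mathcal S}\operatorname{tr}Q$, and add the zero matrix. A matrix $A\preceq Q$ in the cone is then a convex combination of these matrices. The weights that yield a $t$-approximation of $Q$ form a nonempty compact convex set, and this set-valued map has a closed graph. Its element of least norm is a Borel function of $Q$. ∎

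**Remark 1.** The lower bounds derived from Lemma 2.2 already hold on finite subsets of $\mathcal S$. Indeed, normalize the nonzero representatives to trace one. For each $Q$, the $K$-tuples satisfying the necessary condition form a closed subset of a compact space. If no tuple satisfies it for all $Q$, then finitely many scenarios exclude all tuples.

## 3 Scenario Aggregation

The single representative $I$ has guarantee $\kappa$ on $\mathcal S_\kappa$. To describe what more representatives achieve, put $d=\lfloor n^2/4\rfloor$. For $1<t<\kappa$, define $\theta(\kappa,t)\in(0,\pi/4)$ by
$$\sin^2 2\theta(\kappa,t)=\frac{\kappa\,(t-1)^2}{t\,(\kappa-1)^2}. \tag{1}$$

**Theorem 3.1.** *Let $1<t<\kappa$. Then*
$$K_{\rm agg}(\mathcal S_\kappa,t)\ge(\sin\theta(\kappa,t))^{-d}.$$
*If also $t>\sqrt\kappa$, and $r=\sin\theta(\sqrt\kappa,t/\sqrt\kappa)$, then*
$$K_{\rm agg}(\mathcal S_\kappa,t)\le Cn^32^n\log(2n/r)\,r^{-d}.$$

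The proof reduces both bounds to covering a Grassmannian.

### 3.1 Scenarios with Two Eigenvalues

For a subspace $V$ with orthogonal projection $P_V$, let $Q_V^\kappa=I+(\kappa-1)P_V$.

We recall the decomposition into principal angles. If $\dim V=\dim W$, then $\mathbb R^n$ is the orthogonal sum of $V\cap W$, $V^\perp\cap W^\perp$ and some planes. Each plane has an orthonormal basis $w\in W$, $w'\in W^\perp$ and an angle $\varphi\in(0,\pi/2]$ such that
$$v=\cos\varphi\,w+\sin\varphi\,w'\in V,\qquad v'=-\sin\varphi\,w+\cos\varphi\,w'\in V^\perp .$$
The operator norm $\|P_V-P_W\|$ is the sine of the largest angle. In the basis $w,w'$, the matrix $Q_V^\kappa$ acts on the plane as
$$Q(\varphi)=\begin{pmatrix}\kappa\cos^2\varphi+\sin^2\varphi&(\kappa-1)\sin\varphi\cos\varphi\\(\kappa-1)\sin\varphi\cos\varphi&\kappa\sin^2\varphi+\cos^2\varphi\end{pmatrix},\qquad\det Q(\varphi)=\kappa .$$

**Lemma 3.2.** *Let $1\le k\le n-1$ and $0<r<1$. If $W$ is a fixed and $V$ a uniformly random $k$-dimensional subspace, then*
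$$2^{-n}r^{k(n-k)}\le\Pr[\|P_V-P_W\|\le r]\le r^{k(n-k)}.$$

*Proof.* Passing to orthogonal complements, we may assume $k\le n/2$. By [12], the squared sines $y_1,\dots,y_k$ of the principal angles have a density on $[0,1]^k$ proportional to
$$\prod_{i<j}|y_i-y_j|\prod_iy_i^{(n-2k-1)/2}(1-y_i)^{-1/2}.$$
Integrate over $[0,r^2]^k$ and rescale each variable by $r^2$. This gives
$$\Pr[\|P_V-P_W\|\le r]=r^{k(n-k)}\;\mathbb E\prod_i\Big(\frac{1-y_i}{1-r^2y_i}\Big)^{1/2}.$$
The expectation lies between $\mathbb E\prod_i(1-y_i)$ and $1$. Take $W$ to be a coordinate subspace. Then $\prod_i(1-y_i)$ is the square of a $k\times k$ minor of an orthonormal basis matrix of $V$. The $\binom nk$ squared minors have equal expectations and sum to one by the Cauchy–Binet formula. Hence $\mathbb E\prod_i(1-y_i)=\binom nk^{-1}\ge2^{-n}$. ∎

The next lemma identifies the largest set of subspaces that one representative can serve.

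**Lemma 3.3.** *Let $1<t<\kappa$ and $\theta=\theta(\kappa,t)$.*

*(i) Suppose that $A$ $t$-approximates $Q_V^\kappa$, where $\dim V=k$. Then the span $W$ of the eigenvectors for the $k$ largest eigenvalues of $A$ is uniquely determined, and $\|P_V-P_W\|\le\sin\theta$.*

*(ii) For each subspace $W$ there is a matrix $A_W$ that $t$-approximates $Q_V^\kappa$ for all $V$ of the same dimension with $\|P_V-P_W\|\le\sin\theta$.*

*Proof.* (i) By monotonicity of eigenvalues, $A$ has $k$ eigenvalues that are at least $\kappa/t>1$ and $n-k$ that lie in $(0,1]$. So $W$ is unique.

Consider one plane of the decomposition. Since $W$ is invariant under $A$, the compression of $A$ to this plane is $A_0=\operatorname{diag}(a,b)$ with $a>b>0$. It satisfies $A_0\preceq Q(\varphi)\preceq tA_0$. Moreover,
$$(a-b)\cos2\varphi=v^\top Av-v'^\top Av'\ge\kappa/t-1>0,$$
so $\varphi<\pi/4$.

The matrix $M=A_0^{-1/2}Q(\varphi)A_0^{-1/2}$ has eigenvalues $m_1,m_2\in[1,t]$. Diagonal scaling preserves the ratio of the squared off-diagonal entry to the determinant. Therefore
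$$\frac{(\kappa-1)^2\sin^22\varphi}{4\kappa}=\frac{M_{12}^2}{\det M}\le\frac{(m_1-m_2)^2}{4m_1m_2}\le\frac{(t-1)^2}{4t}.$$
By (1), $\varphi\le\theta$.

(ii) Let $A_W=aP_W+bP_{W^\perp}$ with
$$a=\frac{2Q(\theta)_{11}}{1+t},\qquad b=\frac{2Q(\theta)_{22}}{1+t}.$$
Then $a>b$, and (1) gives
$$ab=\frac{4\kappa+(\kappa-1)^2\sin^22\theta}{(1+t)^2}=\frac\kappa t .$$
For $0\le\varphi\le\theta$, define $M$ as above. Its determinant is $t$. Its trace $Q(\varphi)_{11}/a+Q(\varphi)_{22}/b$ increases with $\varphi$ and equals $1+t$ at $\varphi=\theta$. Two positive numbers with product $t$ and sum at most $1+t$ lie in $[1,t]$. This proves the required inequalities on each plane. The case $\varphi=0$ proves them on $V\cap W$ and $V^\perp\cap W^\perp$. ∎

*Proof of Theorem 3.1.* For the lower bound, take $k=\lfloor n/2\rfloor$, so that $k(n-k)=d$. The space $W$ in Lemma 3.3(i) does not change when $A$ is scaled. By Lemma 2.2(i), the subspaces $V$ for which $Q_V^\kappa$ is assigned to a given representative therefore lie in one ball of radius $\sin\theta(\kappa,t)$. These balls cover the Grassmannian, and Lemma 3.2 gives the bound.

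For the upper bound, we first cover the $k$-dimensional subspaces by balls of radius $r$. Put $\delta=n^{-2}$ and choose a maximal set of subspaces with pairwise distances greater than $\delta r$. By Lemma 3.2, its size $L$ is at most $2^n(2/(\delta r))^d$. A random subspace lies within $(1-\delta)r$ of a given one with probability at least
$$2^{-n}(1-\delta)^dr^d\ge\tfrac34\,2^{-n}r^d=:q.$$
By the union bound, some $\lfloor q^{-1}\log L\rfloor+1$ subspaces come within $(1-\delta)r$ of all $L$ chosen ones. They then come within $r$ of every $k$-dimensional subspace. Taking all $k=0,\dots,n$ gives a family $\mathcal W$ of at most $Cn^32^n\log(2n/r)r^{-d}$ subspaces.

Given $Q\in\mathcal S_\kappa$, let $V$ be spanned by its eigenvectors with eigenvalue greater than $\sqrt\kappa$. Then $Q_V^{\sqrt\kappa}\preceq Q\preceq\sqrt\kappa\,Q_V^{\sqrt\kappa}$. Choose $W\in\mathcal W$ of the same dimension within distance $r$ of $V$. Lemma 3.3(ii), with parameters $\sqrt\kappa$ and $t/\sqrt\kappa$, yields
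$$A_W\preceq Q_V^{\sqrt\kappa}\preceq Q\preceq\sqrt\kappa\,Q_V^{\sqrt\kappa}\preceq tA_W .$$
Lemma 2.2(i) completes the proof. ∎

### 3.2 Sharpness of the Bounds

**Corollary 3.4.** *Consider aggregations of $\mathcal S_\kappa$ and guarantees valid for all ambiguity sets.*

*(i) The least $K$ that permits a guarantee below $\kappa$ lies between $2^{d/2}$ and $Cn^42^n2^{d/2}$. Thus it is $2^{n^2/8+O(n)}$, uniformly in $\kappa$.*

*(ii) A guarantee $t$ obtained with $K$ representatives satisfies $t\ge\kappa\min\{1,2K^{-2/d}\}$.*

*(iii) For fixed $s>1$ and $n,\kappa\to\infty$,*
$$\log K_{\rm agg}(\mathcal S_\kappa,\kappa/s)=(1+o(1))\,\frac{n^2}8\,\log\big(2s+2\sqrt{s^2-s}\big).$$

*Proof.* For (i), note that $\sin\theta(\kappa,t)<2^{-1/2}$ for all $1<t<\kappa$, while $r\to2^{-1/2}$ as $t\uparrow\kappa$.

For (ii), we may assume $1<t<\kappa$, since the lower bound in Theorem 3.1 diverges as $t\downarrow1$. By (1) and that bound,
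$$t/\kappa\ge\sin^22\theta\ge2\sin^2\theta\ge2K^{-2/d}.$$

In (iii), both angles in Theorem 3.1 converge to the $\theta\in(0,\pi/4)$ with $\sin^22\theta=1/s$. For this angle, $\sin^{-2}\theta=2s+2\sqrt{s^2-s}$. ∎

For $n=20$, the largest dimension in the portfolio experiments of [1], even $2^{50}$ representatives give no better worst-case guarantee on $\mathcal S_\kappa$ than one.

Part (ii) rules out a matrix version of [1, Theorem 3.3]. With $m=n(n+1)/2$, a budget of $2^m$ representatives gives the factor $\sqrt\kappa$ on the box $[1,\kappa]^m$. On the $m$-dimensional set $\mathcal S_\kappa$, the same budget cannot give less than $\kappa/32$.

## 4 Splitting of Probabilities

A splitting still maps the ambiguity set linearly and without knowing it. Nevertheless, it lowers the exponent from order $n^2$ to order $n$. The relevant quantity compares the arithmetic and geometric means of the eigenvalues. For $A\succ0$, put
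$$D(A)=\frac{(\operatorname{tr}A/n)^{n/2}}{(\det A)^{1/2}}\ge1,\qquad D(\mathcal S,t)=\sup_{Q\in\mathcal S}\ \min_{A\preceq Q\preceq tA}D(A).$$
We call $\mathcal S$ *orthogonally invariant* if $UQU^\top\in\mathcal S$ for all $Q\in\mathcal S$ and all orthogonal $U$.

**Theorem 4.1.** *Let $\mathcal S$ be orthogonally invariant, let $t\ge1$, and put $D=D(\mathcal S,t)$. Then*
$$\frac Dn\le N(\mathcal S,t)\le K_{\rm spl}(\mathcal S,t)\le Cn^4D\log(2nD).$$
*The upper bound also holds without invariance.*

### 4.1 Construction of the Representatives

We begin with a tail estimate that loses only a polynomial factor. Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. We use the Gaussian $L^1$ Poincaré inequality [16]: for locally Lipschitz $\psi$,
$$\mathbb E|\psi(\xi)-\mathbb E\psi(\xi)|\le\sqrt{\pi/2}\;\mathbb E|\nabla\psi(\xi)| .$$

**Lemma 4.2.** *Let $H$ be symmetric and $A\succ0$, with $\operatorname{tr}(HA)>0$. Then*
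$$\Pr[\xi^\top H\xi>0]\ge\frac c{n^2D(A)}.$$

*Proof.* For $a\in\mathbb R^n\setminus\{0\}$, let $Z=\sum_ia_i(\xi_i^2-1)$. Then $\mathbb EZ^2=2|a|^2$ and
$$\mathbb EZ^4=12|a|^4+48\sum_ia_i^4\le15(\mathbb EZ^2)^2.$$
Hölder's inequality gives $(\mathbb E|Z|)^2\ge\mathbb EZ^2/15$. The positive and negative parts of $Z$ each have mean $\mathbb E|Z|/2$. By the Cauchy–Schwarz inequality,
$$\Pr[Z>0]\ge\tfrac1{60},\qquad\Pr[Z<0]\ge\tfrac1{60}. \tag{2}$$
After diagonalizing $H$, this proves the lemma when $\operatorname{tr}H\ge0$.

Suppose that $\operatorname{tr}H<0$. Since $\operatorname{tr}(HA)>0$, we have $\lambda_{\max}(H)>0$. The function $u\mapsto\operatorname{tr}(H(I-uH)^{-1})$ is negative at $0$ and tends to $+\infty$ as $u\uparrow1/\lambda_{\max}(H)$. Choose a zero $u$ in between and put $B=(I-uH)^{-1}\succ0$. From $B-I=uHB$ we get $\operatorname{tr}B=n$.

Scale $A$ to have trace $n$. Then $\operatorname{tr}(B^{-1}A)=n-u\operatorname{tr}(HA)<n$. The inequality of arithmetic and geometric means gives $\det A\le\det B$, so $(\det B)^{1/2}\ge1/D(A)$.

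The change of variables $\xi\mapsto B^{1/2}\xi$ shows that
$$\Pr[\xi^\top H\xi>0]=(\det B)^{1/2}\,\mathbb E\big[e^{-Z/2}\mathbf 1_{Z>0}\big],\qquad Z=\xi^\top(B-I)\xi .$$
In an eigenbasis of $B$, this $Z$ has the form above with $a_i=\lambda_i(B)-1$, and $0<|a|\le n$. It remains to prove that $p:=\Pr[0<Z<1]$ is at least $c/n^2$.

We may assume $p\le1/120$. By (2), the variable $\psi=\min\{\max\{Z,0\},1\}$ then takes each of the values $0$ and $1$ with probability at least $1/120$. Hence
$$\tfrac1{120}\le\mathbb E|\psi-\mathbb E\psi|\le\sqrt{\pi/2}\;\big(p\,\mathbb E|\nabla Z|^2\big)^{1/2}\le n\sqrt{2\pi p},$$
where we used $\mathbb E|\nabla Z|^2=4|a|^2$. The claim follows. ∎

Next we use the $\varepsilon$-net theorem [17, 18]. For a probability measure and a (suitably measurable) family of sets of VC dimension at most $m$, there are at most $C(m/\varepsilon)\log(2/\varepsilon)$ points that meet every set of the family with measure at least $\varepsilon$.

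**Lemma 4.3.** *For every $D\ge1$ there are at most $Cn^4D\log(2nD)$ vectors $v_j$ such that the conic hull of the matrices $v_jv_j^\top$ contains every $A\succ0$ with $D(A)\le D$.*

*Proof.* The sets $\{v:v^\top Hv>0\}$ are the positivity sets of a linear space of polynomials of dimension $n(n+1)/2$. So their VC dimension is at most $n(n+1)/2$. Let the $v_j$ form an $\varepsilon$-net for these sets under the Gaussian measure, with $\varepsilon=c/(n^2D)$ as in Lemma 4.2.

Suppose that some $A$ with $D(A)\le D$ lies outside the conic hull. By Farkas' lemma there is a symmetric $H$ with $\operatorname{tr}(HA)>0$ and $v_j^\top Hv_j\le0$ for all $j$. The net then misses a set of measure at least $\varepsilon$, a contradiction. ∎

### 4.2 Optimality of the Construction

*Proof of Theorem 4.1.* Lemmas 2.2(ii) and 4.3 give all but the first inequality. For that one, fix $Q\in\mathcal S$ and consider the convex cone
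$$\mathcal C=\{\rho A:\rho>0,\ A\preceq Q\preceq tA\}.$$
Let $B\in\mathcal C$ minimize the scale-invariant function $D(\cdot)$, with $\operatorname{tr}B=n$.

Put $\Phi(A)=\operatorname{tr}A-n-\log\det A$. For $A\in\mathcal C$,
$$\Phi(A)\ge\min_{\rho>0}\Phi(\rho A)=2\log D(A)\ge2\log D(B)=\Phi(B).$$
Thus $B$ minimizes $\Phi$ on $\mathcal C$. With $H=\nabla\Phi(B)=I-B^{-1}$, the first-order condition reads
$$\operatorname{tr}(HA)\ge\operatorname{tr}(HB)=0\qquad\text{for all }A\in\mathcal C. \tag{3}$$
Markov's inequality gives
$$\Pr[\xi^\top H\xi\ge0]\le\mathbb E\,e^{\xi^\top H\xi/2}=(\det B)^{1/2}=1/D(B). \tag{4}$$

Now take $N=N(\mathcal S,t)$ generators and write each as a sum of at most $n$ nonzero matrices $vv^\top$. For every orthogonal $U$, some nontrivial nonnegative combination $A$ of these rank-one matrices $t$-approximates $UQU^\top$. Then $U^\top AU\in\mathcal C$. By (3), one of the at most $nN$ vectors $v$ satisfies
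$$(U^\top v)^\top H(U^\top v)\ge0 .$$
If $U$ is uniformly random, then $U^\top v$ has a uniformly random direction. By (4), each of these events has probability at most $1/D(B)$. Hence $nN\ge D(B)$. Taking the supremum over $Q$ finishes the proof. ∎

To evaluate the result on $\mathcal S_\kappa$, recall Specht's ratio [19]. For $s>1$ it is
$$\operatorname{Sp}(s)=\max_{0\le\gamma\le1}\frac{1+\gamma(s-1)}{s^\gamma}=\frac{(s-1)\,s^{1/(s-1)}}{e\log s}.$$

**Corollary 4.4.** *Let $1\le t<\kappa$ and $s=\kappa/t$. Then*
$$\frac{\operatorname{Sp}(s)^{n/2}}{n\sqrt s}\le K_{\rm spl}(\mathcal S_\kappa,t)\le Cn^5\log(2s)\operatorname{Sp}(s)^{n/2}.$$

*Proof.* Since $\operatorname{Sp}(s)\le s$, it suffices by Theorem 4.1 to show that
$$s^{-1/n}\operatorname{Sp}(s)\le D(\mathcal S_\kappa,t)^{2/n}\le\operatorname{Sp}(s).$$

Given $Q\in\mathcal S_\kappa$, replace each eigenvalue $q$ by $\min\{q,s\}$. The resulting matrix $A$ $t$-approximates $Q$. Its eigenvalues have the form $1+\gamma_i(s-1)\ge s^{\gamma_i}$ with $\gamma_i\in[0,1]$. If $\gamma$ is the mean of the $\gamma_i$, then
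$$D(A)^{2/n}\le\frac{1+\gamma(s-1)}{s^\gamma}\le\operatorname{Sp}(s).$$

Conversely, let $\gamma^*\in(0,1)$ attain $\operatorname{Sp}(s)$, and put $k=\lceil\gamma^*n\rceil$ and $\gamma=k/n$. The function $g(z)=(1+\gamma(z-1))/z^\gamma$ is nondecreasing for $z\ge1$, and $g(s)\ge s^{-1/n}\operatorname{Sp}(s)$. If $k=n$, then $g(s)=1$ and there is nothing to prove.

Otherwise, let $A$ be any $t$-approximation of $Q_V^\kappa$ with $\dim V=k$. Its $k$ largest eigenvalues have mean $a\ge s$, and the others have mean $b\le1$. Since $\det A\le a^kb^{n-k}$, we obtain $D(A)^{2/n}\ge g(a/b)\ge g(s)$. ∎

**Remark 2.** Let $\mathcal D$ be the set of real positive semidefinite matrices of trace one, and fix $0<\varepsilon<1$. Consider polytopes that lie inside $\mathcal D$ and contain $(1-\varepsilon)I/n+\varepsilon\mathcal D$. Their least number of vertices is $N(\mathcal S,1)$ for $\mathcal S=\{(1-\varepsilon)I/n+\varepsilon vv^\top:|v|=1\}$. Here
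$$D(\mathcal S,1)=\big((1-\varepsilon)^{n-1}(1-\varepsilon+\varepsilon n)\big)^{-1/2}.$$
So the number is $(1-\varepsilon)^{-n/2}$ up to polynomial factors in $n$. In this parametrization, the lower bound of [7] for one-dimensional subspaces is $e^{(\varepsilon^2-o(1))n}$.

## 5 Reductions Adapted to the Ambiguity Set

The preceding lower bounds use that one reduction has to serve many ambiguity sets. We now drop this requirement. The relevant parameter becomes
$$\kappa_n=\frac{\kappa n}{\kappa+n-1},\qquad\tfrac12\min\{\kappa,n\}\le\kappa_n\le\min\{\kappa,n\}.$$

**Theorem 5.1.**

*(i) Let $\mathcal P$ consist of all distributions on the scenarios*
$$Q_\sigma=I+\frac{\kappa-1}n\,\sigma\sigma^\top\in\mathcal S_\kappa,\qquad\sigma\in\{-1,1\}^n .$$
*Every reduced problem with $K$ representatives and guarantee $t$ satisfies*
$$t\ge\frac{\kappa_n}{2\log(4nK)}.$$

*(ii) Let $\lambda>0$. Every ambiguity set on $\mathcal S_\kappa$ admits a reduced problem with at most $Cn^4(\lambda+\log n)e^{\lambda/2}$ representatives and guarantee $1+\kappa_n/(1+\lambda)$. If $\lambda\ge\kappa-1$, one can achieve $\tilde F=F$.*

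*Proof.* (i) Write each representative as a sum of at most $n$ matrices $vv^\top$, and put $L=2\log(4nK)$. For a uniformly random sign vector $\sigma$, Hoeffding's inequality gives
$$\Pr[(v^\top\sigma)^2>L|v|^2]\le2e^{-L/2}=\frac1{2nK}.$$
So some $\sigma$ satisfies $\sigma^\top\tilde Q_j\sigma\le L\operatorname{tr}\tilde Q_j$ for all $j$. Whatever the set $\tilde{\mathcal P}$ is, it follows that
$$\tilde F(\sigma)\le L\sup_{\tilde p\in\tilde{\mathcal P}}\sum_j\tilde p_j\operatorname{tr}\tilde Q_j\le L\sum_{i=1}^n\tilde F(e_i),$$
where the $e_i$ are the standard unit vectors. Lemma 2.1 turns this into $F(\sigma)\le tL\sum_iF(e_i)$. Since $F(\sigma)=\kappa n$ and $\sum_iF(e_i)=n+\kappa-1$, the claim follows.

(ii) If $|z|^2\le\lambda$, then $D(I+zz^\top)\le(1+\lambda/n)^{n/2}\le e^{\lambda/2}$. Apply Lemma 4.3 with $D=e^{\lambda/2}$, scale the generators to trace $n+\lambda$, and add the zero matrix. This gives the stated number of matrices $G_j\succeq0$, and their convex hull contains all these $I+zz^\top$.

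Let $B\succ0$, and let $\mathcal Z$ be a nonempty set of vectors with $z^\top B^{-1}z\le\lambda$. Each $B+zz^\top$ with $z\in\mathcal Z$ is a convex combination of the representatives $B^{1/2}G_jB^{1/2}$. Taking the weight vectors of these combinations as $\tilde{\mathcal P}$, we obtain
$$\tilde F(x)=x^\top Bx+\sup_{z\in\mathcal Z}(z^\top x)^2 . \tag{5}$$
It remains to choose $B$ and $\mathcal Z$.

For $M\succeq0$ we have $x^\top Mx=\max_{|y|\le1}(x^\top M^{1/2}y)^2$. Apply this to the matrices $\mathbb E_{\mathbb P}[Q]-I$ with $\mathbb P\in\mathcal P$, and take a closed convex hull. We obtain a compact convex set $Y=-Y$ with
$$F(x)=|x|^2+u(x),\qquad u(x)=\max_{y\in Y}(y^\top x)^2\le(\kappa-1)|x|^2 .$$
If $\lambda\ge\kappa-1$, then $B=I$ and $\mathcal Z=Y$ give $\tilde F=F$.

In general, John's theorem [20], applied in the span of $Y$, gives $E\succeq0$ with $x^\top Ex\le u(x)\le n\,x^\top Ex$. Put $B=I+E$. Then
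$$\frac{u(x)}{\kappa-1}+\frac{u(x)}n\le x^\top Bx,$$
so $u(x)\le\kappa_n\,x^\top Bx$. Consequently,
$$x^\top Bx\le F(x)\le(1+\kappa_n)\,x^\top Bx. \tag{6}$$

Using the matrices $\mathbb E_{\mathbb P}[Q]$ in the same way, write $F(x)=\sup_{y\in Y'}(y^\top x)^2$. By (6), every $y\in Y'$ satisfies $y^\top B^{-1}y\le1+\kappa_n$. We may therefore take $\mathcal Z=\sqrt\gamma\,Y'$ with $\gamma=\lambda/(1+\kappa_n)$. Then (5) becomes $\tilde F(x)=x^\top Bx+\gamma F(x)$, and (6) yields
$$\Big(\gamma+\frac1{1+\kappa_n}\Big)F\le\tilde F\le(\gamma+1)F .$$
The ratio of the two constants is $1+\kappa_n/(1+\lambda)$, so Lemma 2.1 applies. ∎

Let $t^*(n,\kappa,K)$ be the infimum of all $t$ such that every ambiguity set on $\mathcal S_\kappa$ admits a reduced problem with at most $K$ representatives and guarantee $t$.

**Corollary 5.2.** *There is an absolute constant $C_0$ such that, for $K\ge C_0n^{10}$,*
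$$t^*(n,\kappa,K)=\Theta\Big(1+\frac{\min\{\kappa,n\}}{\log K}\Big).$$
*If $\log K/\log n\to\infty$ and $\kappa_n/\log K\to\infty$, then*
$$t^*(n,\kappa,K)=(1+o(1))\,\frac{\kappa_n}{2\log K}.$$

*Proof.* The lower bounds follow from Theorem 5.1(i) and $t^*\ge1$. For the first upper bound, take $\lambda=\log K$ in part (ii). For the second, take $\lambda=(2-\varepsilon)\log K$ with an arbitrarily small fixed $\varepsilon>0$. Under the respective assumptions, the construction uses at most $K$ representatives. ∎

**Remark 3.** For fixed $\kappa$, Theorem 5.1(ii) gives a lossless reduction with $O(n^4\log n)$ representatives, whereas Corollary 4.4 requires exponentially many. The two are consistent because the construction introduces ambiguity of its own: $\tilde{\mathcal P}$ may contain many distributions even if $\mathcal P$ contains one. We do not bound the size of a description of $\tilde{\mathcal P}$. The lower bound in part (i) holds however large that description is.

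## 6 Conclusion

For quadratic objectives with semidefinite representatives, the number of scenarios needed depends strongly on how probabilities are passed to the reduced problem. On $\mathcal S_\kappa$ with a fixed target $t<\kappa$, an aggregation serving all ambiguity sets needs $e^{\Omega(n^2)}$ representatives, and a splitting needs $\operatorname{Sp}(\kappa/t)^{n/2}$ up to polynomial factors. An unrestricted reduction needs only polynomially many for fixed $\kappa$. Even full knowledge of the ambiguity set, however, cannot bring the worst-case guarantee below $\kappa_n/(2\log(4nK))$.

Two questions remain open. The bounds of Theorem 3.1 have the same leading exponent as $t\uparrow\kappa$, and as $\kappa\to\infty$ with $\kappa/t$ fixed, but we do not know the exponent for a fixed pair $(\kappa,t)$. Moreover, our lower bounds range over all compact feasible sets. Better guarantees may be possible when the feasible set is known or lies in the nonnegative orthant, as it does for portfolios without short sales.

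## References

[1] K.-M. Aigner, S. Denzler, F. Liers, S. Pokutta, K. Sharma. Scenario reduction for distributionally robust optimization. arXiv:2503.11484, 2025.

[2] N. Rujeerapaiboon, K. Schindler, D. Kuhn, W. Wiesemann. Scenario reduction revisited: fundamental limits and guarantees. arXiv:1701.04072.

[3] M. Goerigk, M. Khosravi. Optimal scenario reduction for one- and two-stage robust optimization. arXiv:2209.00499.

[4] G. Pagès, B. Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. *SIAM J. Numer. Anal.* 50, 2012.

[5] T. S. Motzkin, W. Wasow. On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *J. Math. and Phys.* 31, 1953.

[6] G. Aubrun, S. Szarek. Dvoretzky's theorem and the complexity of entanglement detection. *Discrete Analysis*, 2017. arXiv:1510.00578.

[7] D. Song, P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.

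[8] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.

[9] C. Davis, W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.

[10] R.-C. Li. Relative perturbation theory: IV. sin 2θ theorems. *Linear Algebra Appl.* 311, 2000.

[11] S. Szarek. Nets of Grassmann manifold and orthogonal group. *Proceedings of Research Workshop on Banach Space Theory*, Iowa City, 1982.

[12] A. T. James. Normal multivariate analysis and the orthogonal group. *Ann. Math. Statist.* 25, 1954.

[13] C. A. Rogers. A note on coverings. *Mathematika* 4, 1957.

[14] M. E. Dyer, Z. Füredi, C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures Algorithms* 3, 1992.

[15] M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete Comput. Geom.* 61, 2019.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

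[17] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[19] W. Specht. Zur Theorie der elementaren Mittel. *Math. Z.* 74, 1960.

[20] F. John. Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant*, 1948.
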